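# Reconstruction of non-degenerate homogeneous depth three circuits from one determinant

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f = T_1 + \dots + T_s$, where every term $T_i$ is a product of $d$ linear forms in $n$ variables. Kayal and Saha (STOC 2019) showed how to recover the terms from black-box access to $f$ in randomized polynomial time, provided the circuit is non-degenerate, $n \ge (3d)^2$ and $s \le (n/3d)^{d/3}$.

We give a short, self-contained proof of their theorem. A maximal non-singular principal submatrix of a higher-order Hessian of $f$ has as its determinant a constant times a power of $T_1 T_2 \cdots T_s$. This one determinant therefore lists all the linear forms in the circuit, and the kernels of the same matrix show which forms belong to the same term. The proof needs no operator algebra and no vector space decomposition algorithm. It uses only one of the two non-degeneracy requirements on which the original proof relies.

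## 1 Introduction

The reconstruction problem for a class of arithmetic circuits asks for an algorithm that queries a polynomial at points of its choice and returns a small circuit for it from that class. Addition gates of large fan-in are a central obstacle, since a query reveals only the sum of the values of their children.

**Homogeneous depth three circuits.** An $(n,d,s)$ homogeneous depth three circuit over a field $\mathbb F$ is an expression
$$f = T_1 + \dots + T_s, \qquad T_i = \ell_{i1}\ell_{i2}\cdots \ell_{id},$$
in which the $\ell_{ij}$ are linear forms in $\mathbf x = (x_1,\dots,x_n)$. It is also called a Chow decomposition of $f$. Kayal and Saha [KS19] gave a polynomial-time reconstruction algorithm for non-degenerate circuits of this kind.

**Previous work using vector space decomposition.** The algorithm of [KS19] computes a space of shifted differential operators acting on the derivatives of $f$. It then finds the irreducible invariant subspaces and recovers one term from each. Most of the proof goes into constructing enough operators to identify these subspaces.

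Garg, Kayal and Saha [GKS20] developed this into a general framework based on adjoint algebras. Bhargava, Garg, Kayal and Saha [BGKS22] applied the framework to generalized depth three circuits. For products of $d$ forms, their parameter assumptions read $n \ge d^4$ and $s \le n^{d/4}$. Baraskar, Dewan and Saha [BDS24] applied it to design polynomials. Along this route one must prove that the decomposition is unique, compute it, and then recover the terms from their derivative spaces.

**Previous work using Hessians and pencils.** Kayal [Kay11] recovered sums of powers of independent linear forms by factoring the Hessian determinant. Higher-order Hessians were introduced, for a different purpose, by Maeno and Watanabe [MW09].

The work closest to ours is by Taveira Blomenhofer and Lovitz [TL25]. They decompose explicitly given real or complex tensors of odd order $d=2k+1$ whose linear forms are in general position. The matrix they use is the $k$-th order Hessian, which is linear in $\mathbf x$ in that case. They show that its rank drops exactly on the hyperplanes $\ell_{ij}=0$. They then compute the dimensions of its kernels from the spectra of Johnson graphs, group the kernels by a pairwise test, and construct projectors onto the individual terms. Their result does not imply the theorem of [KS19], in which $d$ may be even, $d$ may be far larger than $k$, and terms may share factors.

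**Our contribution.** We prove the theorem of [KS19] by the Hessian route. The new points are a closed formula for the determinant of the Hessian of the circuit, valid for all $d \ge 2k+1$, and a kernel intersection test that decides whether given forms lie in a common term. Both follow from the one-line identity (3) in Section 5. We never need the dimension of a kernel, a projector, or the derivative space of a single term.

Two ingredients come from the papers above and are reproved here. The matrix $M$ of Section 4 and its rank appear in [KS19, Observation 6.1]. The kernel vectors of Section 5.2 appear, for $d=2k+1$, in [TL25, Proposition 3.10]. We do not try to match the small running time exponents of [TL25].

### 1.1 The results

**Notations.** For $\boldsymbol\alpha \in \mathbb Z_{\ge0}^n$, let $\partial_{\boldsymbol\alpha}$ be the derivative with respect to the monomial $\mathbf x^{\boldsymbol\alpha}$, and $|\boldsymbol\alpha|$ its order. Given $k$, let $U$ and $U_i$ be the spans of the $k$-th order derivatives of $f$ and $T_i$ respectively. Put
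$$m := s\binom dk, \qquad T_{iA} := \prod_{j\in A}\ell_{ij} \quad \text{for } A\subseteq[d].$$
As in [KS19], the parameters $n,d,s$ are given, and univariate polynomials over $\mathbb F$ are assumed to be factorable in randomized polynomial time. This holds for finite fields and for $\mathbb Q$ [Ber70, LLL82]. Running times suppress a polynomial dependence on the bit length of the coefficients.

**Non-degeneracy condition.** Let $k = \lceil \log s / \log \frac{n}{ed}\rceil$. Non-degeneracy in [KS19] comprises two requirements.

- **(N1)** $\dim U = m$. Equivalently, $U = U_1\oplus\dots\oplus U_s$ and every $U_i$ has dimension $\binom dk$.
- **(N2)** For each $i$, one can select $2k+1$ of the $d$ factors of $T_i$ so that $\sum_{j\ne i}U_j$ has dimension $(s-1)\binom dk$ modulo the selected forms.

**Remark 1.** The ECCC version of [KS19] defines non-degeneracy by additivity of dimensions in its abstract. Its Section 1.1 displays (N2) and states (N1) as a consequence, and its proof uses both. In fact (N1) does not follow from (N2). For $(n,d,s)=(144,4,2)$ we have $k=1$, and the circuit $x_1x_2x_3x_7+x_4x_5x_6x_7$ satisfies (N2) although $\dim U = 7<8$. We therefore list (N1) explicitly as part of the definition. Neither the proof in [KS19] nor Theorem 1 below covers circuits that violate it. Appendix A shows that random circuits satisfy it.

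**Theorem 1** (Kayal and Saha). *Suppose that $n \ge (3d)^2$, $s \le (\frac n{3d})^{d/3}$, and $\mathbb F$ has characteristic $0$ or greater than $ds^2$. Given black-box access to the polynomial $f$ computed by a non-degenerate $(n,d,s)$ homogeneous depth three circuit, a randomized algorithm finds such a circuit for $f$ in time $\mathrm{poly}(n,s)$.*

We derive this from a more general statement. Call a circuit *$k$-independent* if the $m$ products $T_{iA}$, for $i\in[s]$ and $A \in \binom{[d]}{k}$, are linearly independent. We will see that (N1) implies $k$-independence.

**Theorem 2** (Reconstruction of $k$-independent circuits). *Suppose that $k\ge1$, $d\ge 2k+1$, and $\mathbb F$ has characteristic $0$ or greater than $m$. Given $k$ and black-box access to the polynomial computed by a $k$-independent $(n,d,s)$ homogeneous depth three circuit, a randomized algorithm outputs the terms $T_1,\dots,T_s$, in factored form and in some order. It runs in time $(nd)^{O(k)}$ and succeeds with probability at least $9/10$.*

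## 2 Overview of our techniques

**Finding the linear forms.** Take $d=3$ and $k=1$. In suitable coordinates, the Hessian of $f$ is block diagonal, and a term $\ell_1\ell_2\ell_3$ contributes the block
$$\begin{pmatrix}0&\ell_3&\ell_2\\ \ell_3&0&\ell_1\\ \ell_2&\ell_1&0\end{pmatrix},$$
whose determinant is $2\ell_1\ell_2\ell_3$. For general $d$ and $k$, a block is the disjointness matrix of the $k$-subsets of $[d]$, with rows and columns rescaled by products of linear forms. Its determinant is again a constant times a power of the term.

**Grouping the linear forms.** At a random point of the hyperplane $\ell=0$, only the blocks of terms divisible by $\ell$ are singular. In the example, the kernel on $\ell_1=0$ contains $(0,\ell_2,-\ell_3)$. As the point moves, these vectors span the second and third unit vectors. On $\ell_2=0$ we likewise obtain the first and third, so the two spans meet. In general, the spans attached to at most $k+1$ forms meet exactly when those forms divide a common term. This determines the terms, because two terms share fewer than $k$ factors.

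## 3 Basic definitions and facts

A linear form is *monic* if its first non-zero coefficient is $1$. A *random point* has independent coordinates drawn uniformly from a finite set $\Omega\subseteq\mathbb F$. For a random point of a hyperplane $\ell=0$, we draw all coordinates except that of the leading variable of $\ell$, and solve for that one. The following four facts are standard.

**Fact 1** (Derivatives). *A derivative of order $j$ of a black-box polynomial $g$ of degree $\delta$ can be evaluated with $(\delta+1)^j$ queries.*

*Proof.* A first-order derivative is found by interpolating $g$ on an axis-parallel line. Iterate. □

**Fact 2** (Random points). *A non-zero polynomial of degree $\delta$ vanishes at a random point with probability at most $\delta/|\Omega|$. If $g_1,\dots,g_r$ are linearly independent of degree at most $\delta$, and $\mathbf z_1,\dots,\mathbf z_r$ are random points, then the matrix $(g_u(\mathbf z_v))$ is singular with probability at most $r\delta/|\Omega|$.*

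*Proof.* The first statement is the Schwartz–Zippel lemma [Sch80, Zip79]. For the second, the determinant is a non-zero polynomial in the points, by induction on $r$ and expansion along the last column. □

**Fact 3** (Products of linear forms; cf. [KT90, KR18]). *Let $g=\gamma\prod_{\ell\in L}\ell^{\mu_\ell}$ have degree $\delta$, where $L$ is a set of monic linear forms, and $\gamma$ and all the $\mu_\ell$ are non-zero in $\mathbb F$. This factorization can be found from black-box access to $g$ in time $\mathrm{poly}(n,\delta)$, with failure probability at most $|L|^2/|\Omega|$.*

*Proof.* Pick random points $\mathbf p,\mathbf q$. By Fact 2, except with the stated probability, all $\ell(\mathbf q)$ are non-zero and the values $t_\ell=-\ell(\mathbf p)/\ell(\mathbf q)$ are distinct. Interpolate $g$ and its gradient $\nabla g$ on the line $\mathbf p+t\mathbf q$. Univariate factoring gives the roots $t_\ell$ and their multiplicities $\mu_\ell$. We have
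$$\frac{\nabla g}{g}(\mathbf p+t\mathbf q)=\sum_{\ell\in L}\frac{\mu_\ell}{\ell(\mathbf q)}\cdot\frac{\nabla \ell}{t-t_\ell},$$
so the residue at $t_\ell$ is a non-zero multiple of the coefficient vector of $\ell$. The value $g(\mathbf q)$ then gives $\gamma$. □

Let $K$ be the *disjointness matrix*. Its rows and columns are indexed by $\binom{[d]}k$, and $K_{A,B}$ is $1$ if $A\cap B=\emptyset$ and $0$ otherwise.

**Fact 4** (Gottlieb [Got66]). *If $d\ge2k$ and $\mathbb F$ has characteristic $0$ or greater than $d$, then $K$ is invertible.*

*Proof.* Let $K\mathbf c=0$, and put $h(C):=\sum_{A\,:\,A\cap C=\emptyset}c_A$. Then $h(C)=0$ for $|C|=k$. For $|C|<k$,
$$(d-k-|C|)\,h(C)=\sum_{j\notin C}h(C\cup\{j\}),$$
so $h(C)=0$ by downward induction. Inclusion–exclusion now gives $c_A=\sum_{C\subseteq A}(-1)^{|C|}h(C)=0$. □

## 4 Homogeneous depth three circuits: Proofs of Theorems 1 and 2

Until Section 4.5 we assume the hypotheses of Theorem 2, and we take $|\Omega|=50m^3$. Note that $sd\le m\le\binom{n+k-1}{k}\le n^k$, where the middle inequality holds by $k$-independence.

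**Remark 2.** If $\mathbb F$ is too small to contain $\Omega$, we work in the field obtained by three successive quadratic extensions. It has at least $(m+1)^8\ge 50m^3$ elements. A query at a point $\mathbf p+\theta\mathbf q$ of a quadratic extension is simulated by interpolating $f(\mathbf p+t\mathbf q)$ from $d+1$ queries over the smaller field. The output consists of the monic factors and the leading constants of the $T_i$, so it is still defined over $\mathbb F$.

**Notations.**

- $\mathcal H:=(\partial_{\boldsymbol\alpha}\partial_{\boldsymbol\beta}f)_{|\boldsymbol\alpha|=|\boldsymbol\beta|=k}$ is the $k$-th order Hessian of $f$. By Fact 1, it can be evaluated in time $(nd)^{O(k)}$.
- $L_i$ is the set of monic linear factors of $T_i$, and $L:=L_1\cup\dots\cup L_s$. A *face* is a subset of some $L_i$.
- $M$ is the constant matrix with entry $\partial_{\boldsymbol\alpha}T_{iA}$ in row $(i,A)$ and column $\boldsymbol\alpha$, where $|A|=|\boldsymbol\alpha|=k$.
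- $G_i$ is the matrix indexed by $\binom{[d]}k$ whose $(A,B)$ entry is the polynomial $K_{A,B}\,T_i/(T_{iA}T_{iB})$. We put $G:=\mathrm{diag}(G_1,\dots,G_s)$.

Row $(i,A)$ of $M$ is the coefficient vector of $T_{iA}$, with entry $\boldsymbol\alpha$ scaled by $\alpha_1!\cdots\alpha_n!\neq0$. So $k$-independence says exactly that $M$ has rank $m$. It also forbids two of the $m$ products $T_{iA}$ from being proportional. Hence no term has two proportional factors, and no two terms have $k$ common factors:
$$|L_i|=d,\qquad |L_i\cap L_j|<k\quad\text{for } i\ne j. \tag{1}$$

**The algorithm.**

> **Algorithm 1** Reconstruction of $k$-independent circuits
>
> **Input:** Black-box access to $f=T_1+\dots+T_s$.
>
> **Output:** The terms, in factored form.
>
> 1. Pick a random point $\mathbf a$ and a maximal set $I$ of linearly independent columns of $\mathcal H(\mathbf a)$. Let $H$ be the submatrix of $\mathcal H$ with rows and columns in $I$.
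> 2. Factor $\det H$ to obtain $L$.
> 3. For each $\ell\in L$, compute $Z_\ell:=\sum_{\mathbf z}\ker H(\mathbf z)$, where $\mathbf z$ runs over $m$ random points of the hyperplane $\ell=0$. List the faces $S$ of size at most $k+1$ using the test $\bigcap_{\ell\in S}Z_\ell\ne0$, and read off $L_1,\dots,L_s$.
> 4. Solve $f=\sum_i\gamma_i\prod_{\ell\in L_i}\ell$ for the constants $\gamma_i$.

**Two claims.** The analysis rests on the following claims, which are proved in Section 5.

**Claim 4.1.** *We have $\mathcal H=M^{\mathsf T}GM$. Moreover, $\det G_i=\det K\cdot T_i^{\mu}$, where $\mu=\frac{d-2k}{d}\binom dk$ is a positive integer.*

By Fact 4, it follows that $G_i(\mathbf z)$ is invertible whenever $T_i(\mathbf z)\ne0$.

**Claim 4.2.** *Suppose that Steps 1 and 2 succeed. Then, except with probability $2m^3/|\Omega|$, every $S\subseteq L$ with $1\le|S|\le k+1$ satisfies*
$$S\text{ is a face}\iff\bigcap_{\ell\in S}Z_\ell\ne0.$$

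### 4.1 Step 1: Choosing the submatrix

Except with probability $m/|\Omega|$, no term vanishes at $\mathbf a$. Then $M^{\mathsf T}G(\mathbf a)$ is injective. So the columns of $\mathcal H(\mathbf a)=M^{\mathsf T}G(\mathbf a)M$ satisfy the same linear relations as the columns of $M$. The columns of $M$ indexed by $I$ therefore form an invertible $m\times m$ matrix $P$, and
$$H=P^{\mathsf T}GP. \tag{2}$$

### 4.2 Step 2: Finding the linear forms

By (2) and Claim 4.1,
$$\det H=(\det P)^2(\det K)^s\cdot(T_1T_2\cdots T_s)^{\mu}.$$
The constant in front is non-zero, so the monic factors of $\det H$ are exactly the elements of $L$. By (1), their multiplicities lie between $1$ and $s\mu\le m$, and so are non-zero in $\mathbb F$. We can evaluate $\det H$, and its degree is at most $m^2$. Fact 3 thus finds $L$, except with probability $m^2/|\Omega|$.

### 4.3 Step 3: Grouping the linear forms

Start from the empty face. For $j=0,\dots,k$, obtain the faces of size $j+1$ by adding one element of $L$ to a face of size $j$ in all possible ways, applying the test of Claim 4.2, and removing duplicates. There are at most $s\binom dj\le m$ faces of size $j\le k$, so at most $(k+1)m^2$ tests are made.

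By (1), a face $S$ of size $k$ lies in exactly one $L_i$. This $L_i$ is the union of the faces of size $k+1$ that contain $S$. Letting $S$ vary gives $L_1,\dots,L_s$.

### 4.4 Step 4: Finding the constants

By (1), $T_i=\gamma_i\prod_{\ell\in L_i}\ell$ for some $\gamma_i\neq 0$. The terms are linearly independent. Indeed, the $k$-th order Hessian of $\sum_i\lambda_iT_i$ is $M^{\mathsf T}\mathrm{diag}(\lambda_iG_i)M$, because Claim 4.1 is proved term by term. Since $M$ has rank $m$, this matrix vanishes only if all the $\lambda_i$ do. By Fact 2, the values of $f$ at $s$ random points therefore determine the $\gamma_i$, except with probability $m/|\Omega|$.

The total failure probability is at most $(2m+m^2+2m^3)/|\Omega|\le1/10$. Each of the four steps consists of interpolation, linear algebra and univariate factoring on inputs of size $(nd)^{O(k)}$. This proves Theorem 2. □

### 4.5 Deriving Theorem 1

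If $s=1$, then $f$ is a product of $d$ linear forms, and Fact 3 recovers it. (Use $d$ in place of $m$ in the choice of $\Omega$ and in Remark 2.)

Let $s\ge2$, so that $k\ge1$. We check the hypotheses of Theorem 2.

- *Degree.* Condition (N2) selects $2k+1$ of the $d$ factors of a term, so $d\ge2k+1$. This is our only use of (N2).
- *Characteristic and time.* Since $\frac n{ed}\ge\sqrt n\ge d$, the choice of $k$ gives $d^{k-1}\le n^{(k-1)/2}\le s$. Hence $m\le sd^k\le ds^2$ and $(nd)^k\le nds^3$.
- *Independence.* By the product rule (Section 5.1), $\partial_{\boldsymbol\alpha}f=\sum_{i,A}M_{(i,A),\boldsymbol\alpha}\,T_{i,[d]\setminus A}$. So $U$ is a linear image of the column space of $M$, and (N1) forces $M$ to have rank $m$.

Theorem 2 now returns the given circuit in time $\mathrm{poly}(n,s)$, up to reordering and rescaling the factors and reordering the terms. These changes preserve (N1) and (N2), so the output is non-degenerate. □

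## 5 Proofs of the two claims from Section 4

### 5.1 Proof of Claim 4.1

When a product of linear forms is differentiated $k$ times, only the summands in which $k$ different factors are differentiated survive. Grouping them by the set $A$ of these factors gives the product rule
$$\partial_{\boldsymbol\alpha}T_{iC}=\sum_{A\in\binom Ck}(\partial_{\boldsymbol\alpha}T_{iA})\,T_{i,C\setminus A}\qquad\text{for } C\subseteq[d],\ |\boldsymbol\alpha|=k.$$
Applying it twice,
$$\partial_{\boldsymbol\alpha}\partial_{\boldsymbol\beta}T_i=\sum_{A\cap B=\emptyset}(\partial_{\boldsymbol\alpha}T_{iA})\cdot\frac{T_i}{T_{iA}T_{iB}}\cdot(\partial_{\boldsymbol\beta}T_{iB}),$$
where $A$ and $B$ range over $\binom{[d]}k$. Summing over $i$ gives $\mathcal H=M^{\mathsf T}GM$.

Let $D_i$ be the diagonal matrix with entries $T_{iA}$, for $A\in\binom{[d]}k$. The definition of $G_i$ says that
$$D_i\,G_i\,D_i=T_i\cdot K. \tag{3}$$
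Each index lies in $\binom{d-1}{k-1}$ of the sets $A$, so $\det D_i=T_i^{\binom{d-1}{k-1}}$. Taking determinants in (3) gives the claim, with $\mu=\binom dk-2\binom{d-1}{k-1}=\frac{d-2k}d\binom dk$. □

### 5.2 Proof of Claim 4.2

By (2), the space $Y_\ell:=PZ_\ell$ is the sum of the spaces $\ker G(\mathbf z)=\bigoplus_i\ker G_i(\mathbf z)$ over the points $\mathbf z$ drawn for $\ell$. As $P$ is invertible, we may work with $Y_\ell$ in place of $Z_\ell$. Let $\mathbf u_{iA}\in\mathbb F^m$ be the unit vector at position $(i,A)$. We show that each of the following statements holds except with probability $m^3/|\Omega|$.

- **(a)** Whenever $\ell\notin L_i$, every vector of $Y_\ell$ is zero on block $i$.
- **(b)** Whenever $\ell$ is proportional to $\ell_{ir}$ and $r\notin A$, we have $\mathbf u_{iA}\in Y_\ell$.

These imply the claim. A non-zero vector in $\bigcap_{\ell\in S}Y_\ell$ is non-zero on some block $i$, and then $S\subseteq L_i$ by (a). Conversely, let $S\subseteq L_i$. Since $d-|S|\ge k$, some $k$-set $A$ avoids the indices of the forms in $S$. By (b), $\mathbf u_{iA}$ lies in the intersection.

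**Proof of (a).** At most $m^2$ points are drawn in all. Except with probability $m^3/|\Omega|$, the only form of $L$ that vanishes at a point drawn for $\ell$ is $\ell$ itself. If $\ell\notin L_i$, then $G_i$ is invertible at all these points.

**Proof of (b).** Fix $i$ and $r$. We need one observation.

**Observation 5.1.** *The products $T_{iB}$ with $|B|=k$ and $r\notin B$ are linearly independent modulo $\ell_{ir}$.*

*Proof.* Fix one such $B$, and reduce modulo all the forms $\ell_{ij}$ with $j\notin B$, which include $\ell_{ir}$. This kills $T_{iB'}$ for every $k$-set $B'\ne B$, so it suffices to show that $T_{iB}$ survives. If it did not, some $\ell_{ib}$ with $b\in B$ would be a linear combination of the $\ell_{ij}$ with $j\notin B$. Multiplying this relation by $T_{i,B\setminus\{b\}}$ would contradict $k$-independence. □

By Fact 2, except with probability $km/|\Omega|$, the vectors $(T_{iB}(\mathbf z))_{B\not\ni r}$ span $\mathbb F^{\binom{d-1}{k}}$ as $\mathbf z$ runs over the points drawn for $\ell$. Over all $sd\le m$ pairs $(i,r)$, the failure probability is at most $m^3/|\Omega|$. Assume that no failure occurs.

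Let $A=\{a_1,\dots,a_k\}$ avoid $r$. Since $d\ge2k+1$, we can choose distinct indices $b_1,\dots,b_k$ outside $A\cup\{r\}$. Define the vector $\mathbf c$ by the following identity in auxiliary variables $y_1,\dots,y_d$:
$$\prod_{j=1}^k(y_{a_j}-y_{b_j})=\sum_{B\in\binom{[d]}k}c_B\prod_{b\in B}y_b.$$
Then $c_A=1$, and $c_B=0$ whenever $r\in B$. The entry $(K\mathbf c)_C$ is the value of this polynomial at the point that is $0$ on $C$ and $1$ elsewhere. If $r\in C$, then $C$ misses one of the $k$ pairs $\{a_j,b_j\}$, so this value is $0$.

By (3),
$$(G_iD_i\mathbf c)_C=(K\mathbf c)_C\cdot T_i/T_{iC}.$$
This is zero if $r\in C$, and divisible by $\ell_{ir}$ if $r\notin C$. Hence, at every point $\mathbf z$ drawn for $\ell$,
$$\sum_{B\not\ni r}c_B\,T_{iB}(\mathbf z)\,\mathbf u_{iB}\ \in\ \ker G(\mathbf z)\ \subseteq\ Y_\ell.$$
Some linear combination of the vectors $(T_{iB}(\mathbf z))_{B\not\ni r}$ is the unit vector at $A$. The same combination of the displayed vectors is $c_A\mathbf u_{iA}=\mathbf u_{iA}$. This proves (b), and with it the claim. □

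## References

[BDS24] Omkar Baraskar, Agrim Dewan, and Chandan Saha. Testing equivalence to design polynomials. In *STACS 2024*, pages 9:1–9:22, 2024.

[Ber70] Elwyn R. Berlekamp. Factoring polynomials over large finite fields. *Mathematics of Computation*, 24:713–735, 1970.

[BGKS22] Vishwas Bhargava, Ankit Garg, Neeraj Kayal, and Chandan Saha. Learning generalized depth three arithmetic circuits in the non-degenerate case. In *APPROX/RANDOM 2022*, pages 21:1–21:22, 2022.

[GKS20] Ankit Garg, Neeraj Kayal, and Chandan Saha. Learning sums of powers of low-degree polynomials in the non-degenerate case. In *FOCS 2020*. arXiv:2004.06898.

[Got66] D. H. Gottlieb. A certain class of incidence matrices. *Proceedings of the AMS*, 17(6):1233–1237, 1966.

[Kay11] Neeraj Kayal. Efficient algorithms for some special cases of the polynomial equivalence problem. In *SODA 2011*, pages 1409–1421, 2011.

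[KR18] Pascal Koiran and Nicolas Ressayre. Orbits of monomials and factorization into products of linear forms. arXiv:1807.03663, 2018.

[KS19] Neeraj Kayal and Chandan Saha. Reconstruction of non-degenerate homogeneous depth three circuits. In *STOC 2019*. Statements and numbering are cited from ECCC Report TR18-191, 2018.

[KT90] Erich Kaltofen and Barry M. Trager. Computing with polynomials given by black boxes for their evaluations. *Journal of Symbolic Computation*, 9(3):301–320, 1990.

[LLL82] Arjen K. Lenstra, Hendrik W. Lenstra, and László Lovász. Factoring polynomials with rational coefficients. *Mathematische Annalen*, 261(4):515–534, 1982.

[MW09] Toshiaki Maeno and Junzo Watanabe. Lefschetz elements of Artinian Gorenstein algebras and Hessians of homogeneous polynomials. *Illinois Journal of Mathematics*, 53, 2009. arXiv:0903.3581.

[NW94] Noam Nisan and Avi Wigderson. Hardness vs randomness. *Journal of Computer and System Sciences*, 49(2):149–167, 1994.

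[Sch80] Jacob T. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. *Journal of the ACM*, 27(4):701–717, 1980.

[TL25] Alexander Taveira Blomenhofer and Benjamin Lovitz. A linear-time algorithm for Chow decompositions. arXiv:2509.10450, 2025.

[Zip79] Richard Zippel. Probabilistic algorithms for sparse polynomials. In *EUROSAM 1979*, pages 216–226, 1979.

## A Non-degeneracy of random circuits

This appendix is not needed for Theorems 1 and 2. Appendix A of [KS19] treats (N2) for random circuits using Nisan–Wigderson designs [NW94]. In view of Remark 1, we verify (N1) by the same device.

**Claim A.1.** *Let $n\ge2d^2$, $1\le k\le d/2$ and $s\le(\frac n{2d})^k$. If the coefficients of the $\ell_{ij}$ are drawn independently and uniformly from a finite set $R\subseteq\mathbb F$, then $\dim U=m$ with probability at least $1-dm/|R|$.*

*Proof.* The product rule shows that $\dim U\le m$ always. The coefficients of the $k$-th order derivatives of $f$ are polynomials of degree $d$ in the coefficients of the circuit. By Fact 2, applied to an $m\times m$ minor, it suffices to exhibit one circuit with $\dim U=m$.

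By Bertrand's postulate, there is a prime $q$ with $\frac n{2d}<q\le\frac nd$, and so $q>d$. Name $dq$ of the variables $x_{j,v}$, for $j\in[d]$ and $v\in\mathbb F_q$. Choose distinct univariate polynomials $h_1,\dots,h_s$ over $\mathbb F_q$ of degree less than $k$, and let $T_i=\prod_{j\in[d]}x_{j,h_i(j)}$.

Two of these monomials share fewer than $k$ variables. So for $|A|=k$, the derivative of $f$ with respect to the monomial $T_{iA}$ is $T_i/T_{iA}$. These $m$ monomials are distinct, because $d-k\ge k$. □

The value of $k$ in Section 1.1 satisfies $s\le(\frac n{ed})^k\le(\frac n{2d})^k$, as the claim requires. One may also take the least $k\geq 1$ with $s\le(\frac n{2d})^k$. For $n\ge(3d)^2$ and $|R|\gg dm$, Theorem 2 then reconstructs random circuits in time $\mathrm{poly}(n,s)$ for all $s\le(\frac n{2d})^{\lfloor (d-1)/2\rfloor}$.
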